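# A SHORT PROOF OF FREEDMAN'S 1963 THEOREM ON INCONSISTENT BAYES' ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Consider independent observations from an unknown distribution $\theta$ on a countable set. By Doob (1949), the posterior concentrates at $\theta$ for almost every $\theta$ under the prior. Theorem 5 of Freedman (1963), the main result of that paper, shows how badly things can go at one particular $\theta$. If $\theta$ charges infinitely many states and $q$ is any stochastic or substochastic vector, some prior charges every neighborhood of $\theta$ and yet has a posterior converging almost surely to point mass at $q$. Moreover, every point in the carrier of the prior, except possibly $q$, is a probability vector which charges all the states charged by $\theta$, and no state ignored by both $\theta$ and $q$.

Section 3 proves this theorem in full from one estimate. Measure all likelihoods against a fixed, very thin sequence $e$. Then each atom of the prior has a likelihood growing at most exponentially, while the atoms approaching $q$ have a combined likelihood growing faster than every exponential. The only probabilistic tools are the strong law for relative frequencies and the Borel–Cantelli lemma.

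The plan of the construction is Freedman's: one sequence of atoms tending to $q$ and sharing a thin tail, and another tending to $\theta$ with very small weights. His proof treats stochastic and substochastic $q$ separately and uses two tail sequences subject to nine numbered conditions on the tails and weights. It also needs two different arguments. One compares consecutive atoms near $q$. The other controls the atoms near $\theta$ through the sample maximum and two deterministic envelopes. What is new here is to give both sequences the same explicit tail, and to put the spare mass of the $k$th atom on state $k$. This removes the cases and the envelopes, and makes the two arguments one. The Borel–Cantelli device for choosing the weights is standard.

Easier arguments are known for weaker or different statements. Freedman (1963) notes that his estimates simplify if the condition on the carrier is dropped, and that one atom at $q$ can replace the first sequence when $q$ is a probability vector equivalent to $\theta$. A construction of this kind, with an atom at $q$ and competitors vanishing at an observable state, underlies the category theorem of Freedman (1965); see Appendix B of Kleijn (2016). Freedman and Diaconis (1983) obtain inconsistency from mixtures involving tail-free priors, and Linero (2026) gives a simple example for continuous data. We know of no earlier proof of the full 1963 statement besides the original.

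Section 4 recalls why nothing of the sort can happen when $\theta$ charges only finitely many states. That section is classical, and Section 3 does not use it.

**2. Notation and conventions.** We follow Freedman (1963). The set $I$ of states is countable. Write $L$ for the set of functions $\lambda: I\to[0,1]$ with $\sum_i\lambda(i)\le 1$, and $\Lambda$ for those with sum exactly $1$. Under coordinatewise convergence, $L$ is compact and metrizable. The relation $\lambda\ll\lambda'$ means that $\lambda$ vanishes wherever $\lambda'$ does.

A *prior* is a Borel probability $\mu$ on $L$. Its *carrier* $C(\mu)$ is the smallest closed set of measure $1$. Fix $\theta\in\Lambda$. Under $P_\theta$, the observations $X_1,X_2,\dots$ are independent with distribution $\theta$, and "a.s." always refers to $P_\theta$. The *posterior* is

$$
\mu_n(A)=\int_A\prod_{j=1}^n\lambda(X_j)\,\mu(d\lambda)\Big/\int_L\prod_{j=1}^n\lambda(X_j)\,\mu(d\lambda), \tag{1}
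$$

provided the denominator is positive. With $\delta_q$ the point mass at $q$, weak convergence $\mu_n\to\delta_q$ amounts to $\mu_n(L-U)\to0$ for every open $U$ containing $q$.

Let $n_i$ count the occurrences of $i$ among $X_1,\dots,X_n$. Discarding a null set, we assume that $\theta(X_j)>0$ for all $j$ and that $n_i/n\to\theta(i)$ for all $i$.

**3. The posterior can be sent anywhere.** The following is Theorem 5 of Freedman (1963). His assumption $q\neq\theta$ is not needed.

THEOREM 1. *Suppose $\theta\in\Lambda$ is positive at infinitely many states, and let $q\in L$. Then some prior $\mu$ has these properties:*

(i) $\mu(\Lambda)=1$ *and* $\theta\in C(\mu)$;

(ii) *every $\lambda\in C(\mu)$ other than $q$ belongs to $\Lambda$ and satisfies* $\theta\ll\lambda\ll\theta+q$;

(iii) $\mu_n\to\delta_q$ *a.s.*

PROOF. We define the atoms, estimate their likelihoods, and then choose their weights.

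*The atoms.* Label the states by integers so that those with $\theta(i)>0$ are exactly $1,2,\dots$. Put

$$
e(i)=3^{-i/\theta(i)}\quad (i\ge1),\qquad e(i)=0\quad(i\le0).
$$

Then $\sum_i e(i)\le\sum_{i\ge1}3^{-i}=\frac12$. For $p\in L$ and $k\ge1$, let

$$
p_k(i)=\begin{cases}(1-1/k)\,p(i)+e(i)/k, & i<k,\\ e(i)/k, & i>k,\end{cases} \tag{2}
$$

and let $p_k(k)$ bring the total mass to $1$. The entries in (2) sum to at most $1-1/k+1/(2k)$, so $p_k(k)\ge1/(2k)$. Hence

$$
p_k\in\Lambda,\qquad \theta\ll p_k\ll\theta+p,\qquad p_k\to p\ \text{ as } k\to\infty. \tag{3}
$$

The atoms will be the vectors $\theta_k$ and $q_k$ obtained from $p=\theta$ and $p=q$.

*The estimate.* Let $\ell_n(\lambda)=\prod_{j=1}^n\lambda(X_j)/e(X_j)$. The divisor does not involve $\lambda$, so $\ell_n$ may replace the likelihood in (1). Let $B_k=\max_{1\le i\le k}1/e(i)$. For every $i\ge1$, the ratio $p_k(i)/e(i)$ lies between $1/(2k)$ and $B_k$, and for $i=k$ it is at least $e(k)^{-1}/(2k)$. Therefore

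$$
(2k)^{-n}\,e(k)^{-n_k}\ \le\ \ell_n(p_k)\ \le\ B_k^{\,n}. \tag{4}
$$

Put $D_n=\sum_{k\ge1}2^{-k}\ell_n(q_k)$, which is positive and finite. Keeping only the $k$th term and using $n_k/n\to\theta(k)$ gives

$$
\liminf_{n\to\infty}D_n^{1/n}\ \ge\ \frac{e(k)^{-\theta(k)}}{2k}=\frac{3^k}{2k}.
$$

This holds for every $k$, so $D_n^{1/n}\to\infty$. Thus

$$
\lim_{n\to\infty}B^n/D_n=0\qquad\text{for every } B>0. \tag{5}
$$

*The weights.* By (5), the random variable $M_k=\sup_n B_k^{\,n}/D_n$ is finite. Choose a constant $a_k\in(0,2^{-k}]$ so small that $P_\theta\{a_kM_k>2^{-k}\}\le2^{-k}$. By the Borel–Cantelli lemma, $\sum_k a_kM_k<\infty$ a.s. With $c$ the normalizing constant, set

$$
\mu=c\sum_{k\ge1}\big(2^{-k}\delta_{q_k}+a_k\delta_{\theta_k}\big).
$$

Since $\theta_k\to\theta$ and $q_k\to q$, the carrier consists of these atoms together with $\theta$ and $q$. So (i) and (ii) follow from (3).

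For (iii), let $U$ be an open set containing $q$, and take $m$ with $q_k\in U$ for all $k>m$. The integral $\int\ell_n\,d\mu$ is at least $cD_n>0$. Hence the posterior is defined, and (4) gives

$$
\mu_n(L-U)\ \le\ \sum_{k\le m}\frac{B_k^{\,n}}{D_n}+\sum_{k\ge1}a_k\frac{B_k^{\,n}}{D_n}.
$$

By (5), every term on the right tends to $0$. The first sum has finitely many terms, and the second is dominated termwise by the convergent series $\sum_k a_kM_k$. Thus $\mu_n(L-U)\to0$, outside a null set which does not depend on $U$. ∎

The upper bound in (4) is the same for all $p$, so other carriers come at no cost if (ii) is given up.

COROLLARY. *Let $\theta$ and $q$ be as in Theorem 1, and let $K$ be either $L$ or $\{\lambda\in L:\lambda\ll\theta+q\}$. Then some prior satisfies* (i) *and* (iii) *and has carrier exactly $K$.*

PROOF. The set $K$ is closed. List a countable dense subset as $p^1,p^2,\dots$, with each member repeated infinitely often, and use $(p^k)_k$ in place of $\theta_k$. By (3), all the atoms lie in $K\cap\Lambda$, and they are dense in $K$. The proof of (iii) is unchanged. ∎

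Freedman (1963) mentions the second choice of $K$ in the case where $q$ is equivalent to $\theta$.

REMARK 1. Freedman also observes that the prior in Theorem 1 can be made nonatomic. To obtain this here, replace $1/k$ in (2) by $t$, and spread the weight of $p_k$ uniformly over $1/(k+1)\le t\le1/k$. The resulting segment is nondegenerate, because coordinate $k+1$ equals $t\,e(k+1)$. On this segment, (3) and (4) hold uniformly in $t$, with $2k+2$ in place of $2k$. The proof goes through with $\ell_n(q_k)$ replaced by its average over $t$.

REMARK 2. In the proof of Theorem 1, $\sum_i\theta(i)\log[\theta(i)/e(i)]=\infty$. By the bounds on $p_k/e$, every atom is then at infinite Kullback–Leibler divergence from $\theta$, which is why the consistency theorem of Schwartz (1965) does not apply. Dividing by $e$ cancels this common infinite part and leaves the finite rates in (4).

**4. Finitely many states leave no room for this.** For comparison we include Theorem 1 of Freedman (1963), proved by the familiar method of Laplace. No novelty is claimed.

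THEOREM 2. *Suppose $\theta\in\Lambda$ is positive only on a finite set, and let $\mu$ be any prior. Then $\mu_n\to\delta_\theta$ a.s. exactly when $\theta\in C(\mu)$.*

PROOF. Every posterior is carried by the closed set $C(\mu)$, which gives necessity. For sufficiency, let $F=\{i:\theta(i)>0\}$ and put

$$
G(\lambda)=\prod_{i\in F}\lambda(i)^{\theta(i)},\qquad G_n(\lambda)=\prod_{i\in F}\lambda(i)^{n_i/n},
$$

with $0^0=1$. The likelihood is $G_n^{\,n}$. Also $G_n\to G$ uniformly on $L$, since $x^s\to x^r$ uniformly on $[0,1]$ as $s\to r>0$. By the weighted arithmetic–geometric mean inequality,

$$
G(\lambda)/G(\theta)\le\sum_{i\in F}\lambda(i)\le1,
$$

with equality throughout only at $\lambda=\theta$.

Let $U$ be an open set containing $\theta$. Since $G$ is continuous and $L-U$ is compact, there are numbers $0<u<v<w<G(\theta)$ with $G<u$ on $L-U$. The open set $V=\{G>w\}$ contains $\theta$, so $\mu(V)>0$. For large $n$ we have $G_n\le u$ on $L-U$ and $G_n\ge v$ on $V$. The denominator of (1) is therefore positive for large $n$, and for all $n$ because it is nonincreasing. Finally, for large $n$,

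$$
\mu_n(L-U)\le (u/v)^n/\mu(V),
$$

which tends to $0$. ∎
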